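\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pred}{\widehat{y}}

\title{A Short Proof of the Loss Bound for Unified Online Learning\\ of Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ran-Milo, Assos and Hazan showed that a bounded trajectory of an unknown linear dynamical system (LDS) can be predicted online with $\widetilde O(k)$ parameters and cumulative squared loss $O(k^2\log^3k\,\log^3T)$, where $k$ is the \emph{instability complexity} of the system. We give a short proof of this theorem, for the same algorithm and the same class of systems. The proof rests on one inequality: an input history whose features are small has a small output. We apply it to a superposition of the observed histories and read off the prediction error in each round. No comparator is constructed and no regret bound is invoked. The Hankel eigenvalue estimates usually quoted for spectral filtering are replaced by a dimension count and the maximum principle.
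\end{abstract}

\section{Introduction}

To control an unknown plant from data, one first wants to forecast how it responds to inputs. When the plant is a linear dynamical system with a large hidden state, the forecaster should pay only for the part of the state that is hard to predict.

Three kinds of features are available. Spectral filters \citep{hsz} capture real stable modes, a window of recent inputs captures quickly decaying modes, and past outputs capture arbitrary modes at the price of one lag each. \citet{rah} feed all three to the Vovk--Azoury--Warmuth (VAW) forecaster \citep{vovk,aw}. Their main theorem says that if only $k$ modes need output lags, then $\widetilde O(k)$ parameters give cumulative loss $\widetilde O(k^2)$, whatever the hidden dimension.

Their proof builds an explicit comparator. It represents each of three subsystems by its own predictor, rewrites lagged spectral terms through an inductive identity, and follows the truncation error through the autoregression. It then bounds the three families of coefficients, applies the VAW regret theorem, and balances regret against approximation error. The spectral step relies on two quoted estimates for the eigenvalues and eigenvectors of a Hankel matrix.

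We avoid this construction. Both the feature vector $a(V)$ and the current output $Y_0(V)$ are linear functions of the input history $V$. We show that \emph{every} history satisfies
\begin{equation}\label{eq:intro}
  |Y_0(V)|\le S\bigl(\|a(V)\|+2^{-n}\|V\|_F\bigr),
\end{equation}
where $\log S=\widetilde O(k)$ and $n$ is an accuracy parameter. VAW predicts a weighted sum of past outputs. Subtracting the correspondingly weighted histories from the current one leaves a history with tiny features, whose output is essentially the prediction error. So \eqref{eq:intro} bounds that error directly.

The complete proof consists of two lemmas and this superposition step (Appendices~\ref{app:filters}--\ref{app:main}). Beyond linear algebra, it uses the maximum modulus principle and the orthogonality and boundedness of the Legendre polynomials.

\section{Related Work}

\textbf{Prediction with output lags.}
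The theorem, the algorithm and the division of the spectrum are due to \citet{rah}, whose proof is the only earlier one we know. We keep two of their ideas: the hard modes are removed by Cayley--Hamilton, and a slow mode $\lambda$ is shifted in time by dividing by $\lambda^k$. Autoregression was combined with spectral filters earlier by \citet{hlszz}. \citet{mh} use a polynomial that is small on the spectrum to produce a comparator, and observe that VAW tolerates its exponentially large coefficients. Our identity \eqref{eq:residual} is an instance of the preconditioning identity they use. Their theorem concerns diagonalizable, non-explosive systems and a predictor whose number of output lags grows with $T$.

\textbf{Spectra of Hankel matrices.}
The analysis of \citet{hsz} draws its eigenvalue decay from \citet{bt}, who obtain it from Zolotarev numbers. Low numerical rank can also be shown by subdividing geometrically and expanding in Taylor series, as \citet{two} do for a Hankel matrix arising in polynomial transforms. Lemma~\ref{lem:filters} uses the dual form of that standard device, with prescribed zeros in place of expansions, followed by the classical Nikolskii inequality.

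\textbf{Combining past observations.}
Writing a new feature vector as a combination of old ones is a familiar technique for linear bandits \citep{auer,chu}. Superposing recorded trajectories is the basis of data-driven control \citep{willems}. Estimates shaped like \eqref{eq:intro} are known in approximation theory as sampling inequalities \citep{wr}. The determinant potential in our last step is standard \citep[Chapter~11]{cbl}.

\section{Problem Setup}\label{sec:setup}

\paragraph{Linear dynamical system.}
Inputs $u_t\in\R^m$ drive a hidden state $x_t\in\R^d$ and outputs $y_t\in\R^p$ through
\begin{equation}\label{eq:lds}
  x_t=Ax_{t-1}+Bu_t,\qquad y_t=Cx_t,\qquad x_0=0 .
\end{equation}
We fix a horizon $T\ge2$ and put $u_t=0$ and $y_t=0$ for $t\le0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural unless marked, and inside $O(\cdot)$ they are taken to be at least $1$.

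\paragraph{Hard modes and instability complexity.}
For an integer $k\ge1$ let $\rho=1-1/\log(k+2)$, so that $1/12<\rho<1$. Call an eigenvalue of $A$ \emph{easy} if it is semisimple and lies in $(-1,1)\cup\{z\in\mathbb C:|z|\le\rho\}$. Call it \emph{hard} otherwise.

\begin{definition}[Instability complexity; \citealp{rah}]
The instability complexity is the least $k\ge1$ for which the hard eigenvalues have total algebraic multiplicity $q\le k$.
\end{definition}

\paragraph{System constants.}
Over $\mathbb C$, the matrix $A$ is similar to the direct sum of a $q\times q$ block $A_\star$ carrying the hard eigenvalues and a diagonal matrix of easy eigenvalues $\lambda_\nu$. In such a basis the impulse response reads
\begin{equation}\label{eq:modes}
  G_j:=CA^jB=C_\star A_\star^jB_\star+\sum_\nu\lambda_\nu^jR_\nu ,
\end{equation}
where $R_\nu$ is a column of the transformed $C$ times a row of the transformed $B$. Fix $\kappa\ge2$ and $M\ge1$ with
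\begin{equation}\label{eq:constants}
  \|A_\star\|\le\kappa,\qquad \|C_\star\|\,\|B_\star\|+\sum_\nu\|R_\nu\|\le M .
\end{equation}

Our rates allow $\kappa$ and $M$ to grow polynomially in $k$, which covers the setting of \citet{rah}. They hold fixed a bound $M_0\ge1$ on three things: the entries of $A_\star,B_\star,C_\star$; the product of the Frobenius norms of the input and output matrices of the slow real block; and the corresponding product of operator norms for the diagonalized fast block. By Cauchy--Schwarz, the last two blocks contribute at most $M_0$ and $\sqrt{pm}\,M_0$ to $\sum_\nu\|R_\nu\|$. Hence \eqref{eq:constants} holds with $\kappa=2kM_0$ and $M=3k\sqrt{pm}\,M_0^2$.

\paragraph{Prediction goal.}
After seeing $u_1,\dots,u_t$ and $y_1,\dots,y_{t-1}$, the learner announces $\pred_t$ and pays $\|\pred_t-y_t\|^2$. The system may be unstable, but the observed trajectory must stay bounded.

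\begin{assumption}[Controlled trajectory]\label{ass}
There are constants $K,B_y\ge1$ such that $\|u_t\|\le K$ and $\|y_t\|\le B_y$ for all $t\le T$.
\end{assumption}

\section{Algorithm and Main Result}

The algorithm runs a separate scalar learner for each output coordinate. Replacing $C$ by one of its rows preserves $k$, the bounds \eqref{eq:constants} and Assumption~\ref{ass}. We therefore describe the features and the learner for $p=1$.

\subsection{Feature Classes}

\subsubsection{Spectral filters for real stable modes}

Let $\mu_x=(1,x,\dots,x^{T-1})^\top$ and $Z=\int_{-1}^1\mu_x\mu_x^\top\,dx$. The \emph{spectral filters} $\phi_1,\dots,\phi_T$ are orthonormal eigenvectors of $Z$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_T$. Write $\Pi$ for the orthogonal projection onto the span of $\phi_1,\dots,\phi_h$.

\begin{lemma}[Informal; made precise in Lemma~\ref{lem:filters}]
With $h=O(n\log T)$ filters, $\|\mu_x-\Pi\mu_x\|=O(T^{3/2}2^{-n})$ uniformly for $x\in[-1,1]$.
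\end{lemma}

\subsubsection{The unified features}

A \emph{history} is any matrix $V=(v_0,\dots,v_{T-1})\in\R^{m\times T}$. We think of $v_j$ as the input $j$ steps ago and set $v_j=0$ for $j\ge T$. The output $i$ steps ago is
\[
  Y_i(V):=\sum_{j\ge0}G_jv_{i+j}.
\]
Given a memory length $L$ and a filter count $h\le T$, the input features and the full feature vector are the concatenations
\[
  b(V):=(v_0,\dots,v_{L+k},\,V\phi_1,\dots,V\phi_h),\qquad
  a(V):=\bigl(Y_1(V),\dots,Y_k(V),\,b(V)\bigr).
\]
These maps are linear in $V$, and $a(V)$ has dimension $D=k+m(L+k+1+h)$. The history observed at time $t$ is $\tilde u_t=(u_t,\dots,u_1,0,\dots,0)$, and it satisfies $Y_i(\tilde u_t)=y_{t-i}$. In particular, the learner knows $a_t:=a(\tilde u_t)$ before it must predict $y_t$.

\begin{lemma}[Informal; made precise in Lemma~\ref{lem:key}]
With $h=O(n\log T)$ and $L=O(n\log k)$, every history satisfies \eqref{eq:intro}, where $\log S=O(k\log\kappa+\log(MT))$.
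\end{lemma}

\begin{proof}[Proof sketch (details in Appendix~\ref{app:key})]
Combine $Y_0,\dots,Y_k$ using the characteristic polynomial of $A_\star$. What remains involves only the latest $k$ inputs and one geometric sum of older inputs for each easy mode. The window controls that sum when the mode is fast, and the spectral filters control it when the mode is slow.
\end{proof}

\subsection{The Unified Algorithm}

The algorithm of \citet{rah} is VAW on these features. Given a scale $S\ge1$, it predicts
\begin{equation}\label{eq:vaw}
  \pred_t=a_t^\top H_t^{-1}\sum_{s=1}^{t-1}y_sa_s,
  \qquad
  H_t:=S^{-2}I_D+\sum_{s=1}^ta_sa_s^\top .
\end{equation}

\begin{theorem}[\citealp{rah}; informal, made precise in Theorem~\ref{thm:formal}]\label{thm:main}
Let an LDS have instability complexity $k$, and let its trajectory satisfy Assumption~\ref{ass}. Hold the system constants fixed as in Section~\ref{sec:setup}. For suitable $h=O(k\log T\log(kT))$, $L=O(k\,\mathrm{polylog}(T,k))$ and $S$, the predictor \eqref{eq:vaw} has $O(k\,\mathrm{polylog}(T,k))$ learnable parameters and
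\[
  \frac1T\sum_{t=1}^T\|\pred_t-y_t\|^2=O\!\left(\frac{k^2\log^3k\,\log^3T}{T}\right).
\]
\end{theorem}

\begin{proof}[Proof sketch (details in Appendix~\ref{app:main})]
Put $w_s=a_s^\top H_t^{-1}a_t$ and $\ell_t=a_t^\top H_t^{-1}a_t$. The history $\tilde u_t-\sum_{s\le t}w_s\tilde u_s$ has output $y_t-\pred_t-\ell_ty_t$, and its features have norm at most $\sqrt{\ell_t}/S$. By \eqref{eq:intro}, the error in round $t$ is $O(\sqrt{\ell_t}+1/T)$. The sum of the $\ell_t$ is bounded by a log-determinant.
\end{proof}

\subsubsection{Extensions}

\textbf{Recovering a fixed predictor.}
\citet{rah} also show that a single linear combination of the features approximates the whole trajectory. Our proof does not use this, but it follows from the same estimate by duality (Corollary~\ref{cor:approx}).

\section{Limitations and Future Work}

Our values of $h$, $L$ and $\log S$ have the same orders as those of \citet{rah}, with different numerical constants that we have not optimized. Like them, we treat noiseless systems with bounded outputs, and we count learned parameters rather than total storage. We do not revisit their lower bounds. It would be interesting to know whether the quadratic dependence of the loss on $k$ can be reduced.

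\section{Conclusion}

The unified predictor succeeds because small features force a small output. Linearity of the dynamics turns this property into an error bound for each round, so the coefficients of a good predictor never have to be found.

\appendix

\section{Spectral filtering approximation on the real interval}\label{app:filters}

Throughout the appendices, $J:=2\lfloor\log_2(T+1)\rfloor+1$.

\begin{lemma}\label{lem:filters}
Let $n\ge1$ be an integer and let $\min\{T,nJ\}\le h\le T$. Then
\[
  \|(I-\Pi)\mu_x\|\le e\,T^{3/2}\,2^{-n}\qquad\text{for all }x\in[-1,1].
\]
\end{lemma}

\begin{proof}
If $h=T$ then $\Pi=I$, so assume $nJ\le h<T$. Identify $f\in\R^T$ with the polynomial $f(z)=f^\top\mu_z$, so that $f^\top Zf=\int_{-1}^1f^2$.

Put $r=1+1/T$ and consider the $J$ nodes $\pm r(1-2^{-j})$, for integers $0\le j\le\log_2(T+1)$. Every $x\in[-1,1]$ has a node $\zeta$ with
\[
  |x-\zeta|\le\tfrac12(r-|\zeta|).
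\]
Indeed, take the sign of $x$ and the $j$ with $r2^{-j-1}<r-|x|\le r2^{-j}$. This $j$ is in range because $r-|x|\ge1/T$.

Vanishing to order $n$ at all nodes imposes $nJ\le h$ linear conditions, so some unit vector $f$ in the span of $\phi_1,\dots,\phi_{h+1}$ satisfies them. By Cauchy--Schwarz, $|f(z)|\le\sqrt T\,r^T\le e\sqrt T$ for $|z|\le r$. The maximum principle for $f(z)/(z-\zeta)^n$ on the disk $|z-\zeta|\le r-|\zeta|$ now gives $|f(x)|\le e\sqrt T\,2^{-n}$ on $[-1,1]$. Hence every unit vector $g$ orthogonal to $\phi_1,\dots,\phi_h$ satisfies
\[
  \int_{-1}^1g^2\le\sigma_{h+1}\le\int_{-1}^1f^2\le2e^2\,T\,4^{-n}.
\]

The Legendre polynomials $P_j$ are orthogonal on $[-1,1]$, with $\int_{-1}^1P_j^2=(j+\frac12)^{-1}$ and $|P_j|\le1$ there \citep{szego}. Expanding $g$ in $P_0,\dots,P_{T-1}$ and applying Cauchy--Schwarz,
\[
  (g^\top\mu_x)^2=g(x)^2\le\sum_{j<T}\bigl(j+\tfrac12\bigr)\int_{-1}^1g^2
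  =\frac{T^2}{2}\int_{-1}^1g^2\le e^2\,T^3\,4^{-n}.
\]
The maximum of the left side over all such $g$ is $\|(I-\Pi)\mu_x\|^2$.
\end{proof}

\section{Unified inequality: small features force a small output}\label{app:key}

\begin{lemma}\label{lem:key}
Consider the LDS \eqref{eq:lds} with $p=1$, instability complexity $k$ and bounds \eqref{eq:constants}. Let $n\ge1$ be an integer and suppose that
\begin{equation}\label{eq:params}
  S\ge5MT^2(5\kappa)^{2k},\qquad L\ge n\log(k+2),\qquad \min\{T,nJ\}\le h\le T .
\end{equation}
Then every $V\in\R^{m\times T}$ satisfies $|Y_0(V)|\le S\bigl(\|a(V)\|+2^{-n}\|V\|_F\bigr)$.
\end{lemma}

\begin{proof}
Let
\[
  \chi(z)=z^{k-q}\det(zI-A_\star)=\sum_{i=0}^kc_iz^{k-i}.
\]
Then $c_0=1$, and $\sum_i|c_i|\le(2\kappa)^k$ because all roots have modulus at most $\kappa$. Since $\chi(A_\star)=0$, equation \eqref{eq:modes} gives $\sum_ic_iG_{s-i}=\sum_\nu\chi(\lambda_\nu)\lambda_\nu^{s-k}R_\nu$ for $s\ge k$. This is the coefficient of $v_s$ in $\sum_ic_iY_i(V)$, so
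\begin{equation}\label{eq:residual}
  \sum_{i=0}^kc_iY_i(V)=\sum_{i+j<k}c_iG_jv_{i+j}+\sum_\nu\chi(\lambda_\nu)R_\nu\,\psi(\lambda_\nu),
  \qquad \psi(\lambda):=\sum_{j\ge0}\lambda^jv_{k+j}.
\end{equation}

Put $N=\|b(V)\|+2^{-n}\|V\|_F$. We claim that $\|\psi(\lambda)\|\le3\cdot12^k\,T^2N$ for each easy eigenvalue $\lambda$. Recall that at most $T$ of the $v_j$ are nonzero.
\begin{itemize}
\item Suppose $|\lambda|\le\rho$. A term of $\psi(\lambda)$ with $j\le L$ has norm at most $\|b(V)\|$. A term with $j>L$ has norm at most $\rho^L\|V\|_F\le e^{-n}\|V\|_F$. Thus $\|\psi(\lambda)\|\le TN$.
\item Otherwise $\lambda$ is real and $1/12<|\lambda|<1$. Since $V\mu_\lambda=\sum_j\lambda^jv_j$,
\[
  \lambda^k\psi(\lambda)=V\Pi\mu_\lambda+V(I-\Pi)\mu_\lambda-\sum_{j<k}\lambda^jv_j .
\]
As $\|V\Pi\|_F\le\|b(V)\|$ and $\|\mu_\lambda\|\le\sqrt T$, the first term has norm at most $T\|b(V)\|$, and so does the third. By Lemma~\ref{lem:filters}, the second has norm at most $eT^{3/2}2^{-n}\|V\|_F$. The total is at most $3T^2N$, and dividing by $|\lambda|^k$ proves the claim.
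\end{itemize}

Easy eigenvalues lie in the unit disk, so $|\chi(\lambda_\nu)|\le(2\kappa)^k$ and $\sum_{j<k}\|G_j\|\le M\sum_{j<k}\kappa^j\le M\kappa^k$. Inserting these bounds in \eqref{eq:residual},
\begin{equation}\label{eq:resbound}
  \Bigl|\sum_{i=0}^kc_iY_i(V)\Bigr|
  \le(2\kappa)^kM\bigl(\kappa^k+3\cdot12^k\,T^2\bigr)N
  \le4MT^2(5\kappa)^{2k}N .
\end{equation}
The terms with $i\ge1$ on the left have total size at most $(2\kappa)^k\|a(V)\|$. Since $c_0=1$ and $\|b(V)\|\le\|a(V)\|$, the lemma follows.
\end{proof}

\section{Formal version of Theorem~\ref{thm:main} and its proof}\label{app:main}

\begin{theorem}\label{thm:formal}
Consider the LDS \eqref{eq:lds} with instability complexity $k$ and bounds \eqref{eq:constants}, under Assumption~\ref{ass}. Set
\[
  S=5MT^2(5\kappa)^{2k},\quad n=\lceil\log_2(2KT^2S)\rceil,\quad
  L=\lceil n\log(k+2)\rceil,\quad h=\min\{T,nJ\}.
\]
Running \eqref{eq:vaw} on each output coordinate uses $pD$ learnable parameters and achieves
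\begin{equation}\label{eq:loss}
  \sum_{t=1}^T\|\pred_t-y_t\|^2\le p+8pB_y^2D\log\bigl(1+S^2T(kB_y^2+2TK^2)\bigr).
\end{equation}
If $m,p,K,B_y$ are fixed and $\kappa,M\le\mathrm{poly}(k)$, then $h=O(k\log T\log(kT))$, both $L$ and $pD$ are $O(k\log^2(kT))$, and the right side of \eqref{eq:loss} is $O(k^2\log^3k\,\log^3T)$.
\end{theorem}

\begin{proof}
By summing over coordinates, it suffices to treat $p=1$.

\paragraph{One round.}
Fix $t$. Let $\xi=H_t^{-1}a_t$, let $w_s=a_s^\top\xi$ for $1\le s\le t$, and write $\ell_t=w_t=a_t^\top H_t^{-1}a_t$. Then $\pred_t=\sum_{s<t}w_sy_s$. The equation $H_t\xi=a_t$ and its inner product with $\xi$ read
\[
  a_t-\sum_{s\le t}w_sa_s=S^{-2}\xi,
  \qquad
  \ell_t=\sum_{s\le t}w_s^2+S^{-2}\|\xi\|^2 .
\]
The second identity gives $\ell_t\ge\ell_t^2$, so $0\le\ell_t\le1$. It then gives $\|\xi\|\le S\sqrt{\ell_t}$ and $\sum_s|w_s|\le\sqrt T$.

Consider the history $V=\tilde u_t-\sum_{s\le t}w_s\tilde u_s$. By linearity and $\|\tilde u_s\|_F\le K\sqrt T$,
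\[
  Y_0(V)=y_t-\pred_t-\ell_ty_t,\qquad a(V)=S^{-2}\xi,\qquad \|V\|_F\le2KT .
\]
Lemma~\ref{lem:key} and the choice of $n$ yield
\[
  |y_t-\pred_t|\le B_y\ell_t+\sqrt{\ell_t}+\frac1T\le2B_y\sqrt{\ell_t}+\frac1T .
\]

\paragraph{Summing over rounds.}
Squaring and adding shows that the total loss is at most $1+8B_y^2\sum_t\ell_t$. Since $H_{t-1}=H_t-a_ta_t^\top$, we have $\det H_{t-1}=(1-\ell_t)\det H_t\le e^{-\ell_t}\det H_t$. Therefore
\[
  \sum_{t=1}^T\ell_t\le\log\det(S^2H_T)\le D\log\Bigl(1+S^2\sum_{t=1}^T\|a_t\|^2\Bigr).
\]
The window and the spectral features each contribute at most $\|\tilde u_t\|_F^2$ to $\|a_t\|^2$. Thus $\|a_t\|^2\le kB_y^2+2TK^2$, which proves \eqref{eq:loss}.

\paragraph{Rates.}
Under the stated scaling, $k\le n=O(k\log k+\log T)$. We have $h=O(n\log T)$ and $L=O(n\log k)$, so $D=O(n\log(kT))$. The logarithm in \eqref{eq:loss} is $O(n)$. The loss is therefore $O(n^2\log(kT))=O(k^2\log^3k\,\log^3T)$.
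\end{proof}

\section{Approximation by a fixed predictor}

This appendix is not needed for Theorem~\ref{thm:formal}.

\begin{corollary}\label{cor:approx}
In the setting of Theorem~\ref{thm:formal}, let $0<\varepsilon\le1$ and define $L$ and $h$ using $n=\lceil\log_2(2KTS\sqrt{p/\varepsilon})\rceil$ instead. Then there are $\alpha_1,\dots,\alpha_k\in\R$ and a real matrix $\Theta$, independent of the inputs, such that
\[
  \sum_{t=1}^T\Bigl\|y_t-\sum_{i=1}^k\alpha_iy_{t-i}-\Theta\,b(\tilde u_t)\Bigr\|^2\le\varepsilon .
\]
\end{corollary}

\begin{proof}
Take $\alpha_i=-c_i$. These numbers do not depend on the output coordinate, and they are real because the hard spectrum is closed under conjugation. Fix a coordinate. By \eqref{eq:resbound}, $\sum_ic_iY_i(V)$ is a linear functional of norm at most $2S$ on the Euclidean space of pairs $(b(V),2^{-n}V)$. So it equals $\theta^\top b(V)+2^{-n}\langle\Xi,V\rangle$ for some $\theta$ and $\Xi$ with $\|\Xi\|_F\le2S$. At $V=\tilde u_t$ the last term has size at most $2^{1-n}SK\sqrt T\le\sqrt{\varepsilon/(pT)}$. Take $\theta^\top$ as the corresponding row of $\Theta$, and sum the squared errors over coordinates and rounds.
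\end{proof}

\end{document}
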